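# Feature-Based Dynamic Matching: Instance Optimality up to a Polylogarithmic Factor in Market Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform holds $n$ supply units and must irrevocably assign one to each of $n$ customers, who arrive i.i.d. from a distribution it can sample. Match quality is an arbitrary $[0,1]$-valued function of the two feature vectors. Chen, Kanoria, Kumar and Zhang showed that their policy SOAR earns the average of a sequence of hindsight optima, and deduced near optimality when that sequence scales regularly. We show that this sequence does not determine the optimal online value, and we give a guarantee against that value on every instance.

In a market of size $N\ge Cn\log^5(2n/\epsilon)$, our policy Tiered SOAR earns per match at least the optimal online value of the market of size $n$, minus $\epsilon$. Here supply is either i.i.d., or the larger market consists of copies of the smaller one. The constant $C$ is universal and the running time is polynomial in $N$ and $1/\epsilon$. Nothing is assumed about dimension, smoothness or non-degeneracy.

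For i.i.d. supply we also characterize the optimal online value, up to the same change of size and the same error. It equals the SOAR formula maximized over all ways of spreading the supply distribution over time. It also equals the value of a problem in which customers arrive in just two batches. Finally, for fixed supply, the change of size cannot be traded for a factor $n^{1/20}$ in regret unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Keywords:** dynamic matching, optimal online policy, instance optimality, simulation-based policies

## 1 Introduction

A centralized platform with a limited pool of providers must decide whom to use now and whom to keep. Chen et al. [2023] model this decision with feature vectors on both sides of the market. Their policy SOAR simulates the remaining demand once, solves an assignment problem, and follows the solution for the current customer. Let $U_k^{\mathsf H}(Q)$ be the hindsight value per match with $k$ customers and $k$ providers drawn from $Q$. They prove that
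$$U_n(\mathsf{SOAR})=\frac1n\sum_{k=1}^nU_k^{\mathsf H}(Q).\tag{1}$$
This gives near-optimal worst-case regret rates in several classes of instances, and asymptotic near optimality on instances that scale regularly.

Formula (1) also shows what SOAR leaves out. The same distribution $Q$ appears in every term, because SOAR depletes all kinds of providers at the same rate. It never saves a generalist for the end of the horizon. We will see that this can cost $\tilde\Omega(n^{-1/2})$ per match in a one-dimensional market where the best policy loses almost nothing. Hindsight is not a reliable benchmark either, since it can be just as far from what any online policy achieves. We therefore ask:

*What is the best value that an online policy can achieve in a given feature-based market, and can an efficient policy achieve it?*

We answer both parts up to a polylogarithmic factor in the size of the market.

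### 1.1 Main Contribution

Throughout, demand is i.i.d. and can be sampled, the horizon is known, and quality lies in $[0,1]$. Let $U_n^\star$ be the optimal online value per match.

(*i*) *An efficient policy for every instance.* Tiered SOAR solves one linear program to sort the providers into logarithmically many tiers. It then runs SOAR through the tiers in order, with a short overlap between consecutive tiers. For i.i.d. or replicated supply, Theorem 3 gives
$$U_N(\mathsf{Tiered\ SOAR})\ge U_n^\star-\epsilon\qquad\text{whenever }N\ge Cn\log^5(2n/\epsilon).$$
No multiplicative factor is lost, and $\epsilon$ can be any inverse polynomial. In particular, with i.i.d. supply the policy attains the optimal regret exponent of every instance, up to any prescribed cap (Corollary 2). The guarantee also extends to edge-weighted matching with Poisson arrivals, rejections and unused supply (Corollary 3).

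(*ii*) *A formula for the optimal online value.* For i.i.d. supply, and up to the same change of size and error, $U_n^\star$ equals
$$F_n:=\sup\Big\{\frac1n\sum_{k=1}^nU_k^{\mathsf H}(Q_k)\ :\ \frac1n\sum_{k=1}^nQ_k=Q\Big\},\tag{2}$$
where the $Q_k$ are probability distributions (Theorem 4). So all that SOAR lacks is a schedule, fixed in advance, of which supply to use when.

(*iii*) *Two stages suffice.* In the same sense, $U_n^\star$ equals the value of a platform that receives its customers in two batches, split at the least favorable point (Theorem 4). One commitment made without seeing the future costs as much as $n$ such commitments.

For fixed supply, a comparable guarantee at equal market sizes is NP-hard to achieve (Proposition 2). We do not claim that the exponent $5$ is optimal.

**Table 1:** Enlargement $N/n$ that guarantees a value of $U_n^\star-\epsilon$ per match for every bounded quality function.

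| Policy | Supply | Enlargement |
|---|---|---|
| Rounding the fluid solution [Alaei et al., 2012] | replicated | $O(\epsilon^{-2})$ |
| SOAR, by (1) | i.i.d. | $O(\epsilon^{-1})$ |
| Tiered SOAR (this work) | either | $O(\log^5(2n/\epsilon))$ |

The dependence on $\epsilon$ matters because a regret guarantee needs $\epsilon$ below the regret itself, which is typically polynomially small in $n$.

### 1.2 Related Literature

**Dynamic Spatial Matching.** The closest work is Chen et al. [2023], whose assignment step and symmetry argument we use. The idea of removing a uniformly random provider in each period appears earlier in Gupta et al. [2019]. For metric costs, policies of this kind are now known to be constant competitive [Fakcharoenphol et al., 2026, Fan and Kang, 2026, Yang and Yu, 2026]. Those results use the triangle inequality and bound total cost against hindsight. Proposition 1 shows that neither SOAR nor the hindsight benchmark is adequate for instance-wise regret.

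**Stochastic Online Matching.** Against hindsight, the optimal competitive ratio is known for unweighted matching [Dütting et al., 2026] and nearly known with edge weights [Afshinmehr and Ashuri, 2026]. Against the optimal online policy, Papadimitriou et al. [2021] and Braverman et al. [2025] give constant-factor approximations and hardness results for non-identical arrivals. Teng and Yang [2026] study hardness with i.i.d. arrivals, and Pollner et al. [2025] study two-stage matching. These approximation guarantees allow a constant loss per match. We obtain an inverse-polynomial loss in exchange for a larger market, a comparison in the spirit of Bulow and Klemperer [1996].

**Dynamic Resource Allocation.** With finitely many types, bounded total regret against hindsight is achievable [Arlotto and Gurvich, 2019, Vera and Banerjee, 2021], with constants that depend on the type distribution. Besbes et al. [2023] exhibit a spectrum of rates for infinitely many types. Our constants do not depend on the instance.

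**Techniques.** Our main lemma uses the level-one inequality for bounded functions [Talagrand, 1996], Karger's analysis of cuts under sampling [Karger and Stein, 1996, Karger, 1999], and a resampling argument of the kind used in algorithmic stability [Bousquet and Elisseeff, 2002].

### 1.3 Notation

The letters $C$ and $c$ denote positive universal constants whose values may change between statements. We take $\epsilon\in(0,1/2]$ and write $\Lambda_n=\log(2n/\epsilon)$. Dividing $\epsilon$ by a constant, or multiplying $n$ by $O(\Lambda_n^2)$, changes $\Lambda_n$ by at most a constant factor. For a signed measure $\nu$ we write $\nu(h)=\int h\,d\nu$. Its total mass is $|\nu|$, its total variation norm is $\|\nu\|$, and its positive and negative parts are $\nu^\pm$.

### 1.4 Organization

Section 2 gives the model and benchmarks. Section 3 describes Tiered SOAR and bounds its value from below. Section 4 bounds every policy from above and derives the main results. Section 5 lists open questions. Deferred proofs are in the appendices.

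## 2 Model

Demand and supply features lie in standard Borel spaces $\mathcal X$ and $\mathcal Y$, and the quality function $\varphi:\mathcal X\times\mathcal Y\to[0,1]$ is measurable. The platform sees a supply list $Y_1,\dots,Y_n$. Demand units $X_1,\dots,X_n$ then arrive one at a time, i.i.d. from $P$ and independently of the supply. A policy $\pi$ assigns each $X_t$ on arrival to an unused unit $Y_{\pi_t}$. We set
$$U_n(\pi)=\frac1n\,\mathbb E\sum_{t=1}^n\varphi(X_t,Y_{\pi_t}),\qquad U_n^\star=\sup_\pi U_n(\pi).$$
The supremum ranges over policies with full knowledge of $P$ and unlimited computation. Our policy only samples from $P$ and evaluates $\varphi$.

To compare markets of sizes $n$ and $N$, we use one of two supply models. Under *i.i.d. supply*, both lists are drawn i.i.d. from a distribution $Q$. Under *replicated supply*, the small list is arbitrary and fixed, and the large list consists of $N/n$ copies of it. Scarce supply and rejection costs can be represented by dummy units, as in Remark 1 of Chen et al. [2023].

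**Benchmarks.** Let $U_k^{\mathsf H}(\alpha)$ be the expected value per match of an optimal assignment between $k$ i.i.d. draws from $P$ and $k$ i.i.d. draws from $\alpha$. It is nondecreasing in $k$ [Chen et al., 2023, Lemma A.1]. For i.i.d. supply, let $U_\infty=\lim_kU_k^{\mathsf H}(Q)$, and put
$$\mathrm{Reg}_n(\pi)=U_\infty-U_n(\pi),\qquad \mathrm{Reg}_n^\star=U_\infty-U_n^\star .$$

In the *two-batch problem* with parameter $k\in\{1,\dots,n\}$, the first $n-k$ demand units are revealed together and matched. The last $k$ are then revealed together and matched. Let $B_{n,k}$ be its optimal value per match, and let $B_n=\min_kB_{n,k}$. Every online policy is feasible in each of these problems, so $U_n^\star\le B_n$.

**Transport values.** For $\mathbf x=(x_1,\dots,x_k)$, prices $f\in[0,1]^k$, and a finite signed measure $\nu$ on $\mathcal Y$, define
$$\psi_f(y)=\frac1k\sum_jf_j+\max_j\{\varphi(x_j,y)-f_j\},\qquad W(\mathbf x,\nu)=\min_{f\in[0,1]^k}\nu(\psi_f).$$
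Let $V_k(\nu)=\mathbb E\,W((X_1,\dots,X_k),\nu)$.

For $\nu\ge0$, Kantorovich duality says that $W(\mathbf x,\nu)$ is the best value of dividing $\nu$ equally among the $k$ customers. That is, it is the maximum of $\sum_j\nu(u_j\varphi(x_j,\cdot))$ over functions $u_j\ge0$ with $\sum_ju_j=1$ and $\nu(u_j)=|\nu|/k$. Prices in $[0,1]$ suffice because $\varphi$ takes values in $[0,1]$. We use three elementary properties.

- **(V1)** $V_k$ is positively homogeneous, concave and hence superadditive, and $\mathbb EV_k(\nu)\le V_k(\mathbb E\nu)$ for random $\nu$. This holds because $W$ is a minimum of linear functions. Since $0\le\psi_f\le2$, $W$ is $2$-Lipschitz in $\nu$. The function $V_1$ is linear.
- **(V2)** Dividing $\nu\ge0$ among $k$ i.i.d. customers in any fixed proportions has expected value at most $V_k(\nu)$. To see this, average the optimal divisions over all permutations of the proportions. In particular, $V_k(\nu)$ is nondecreasing in $k$.
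- **(V3)** If $\hat\alpha_k$ is the empirical measure of $k$ draws from $\alpha$, then $U_k^{\mathsf H}(\alpha)=\mathbb EV_k(\hat\alpha_k)\le V_k(\alpha)$, with equality for $k=1$. This follows from Birkhoff's theorem and (V1).

## 3 Tiered SOAR: Algorithmic Principle and Performance Analysis

### 3.1 Insufficiency of the Hindsight Sequence

Let $R_\gamma$ put mass $\gamma$ on $0$ and mass $(1-\gamma)/2$ on each of $\pm1$.

**Proposition 1.** *Let $\varphi(x,y)=(1+xy)/2$, let supply be i.i.d., and let $n^{-1/2}\le\gamma\le c$.*

*(a) If $(P,Q)=(R_0,R_\gamma)$, then $\mathrm{Reg}_n^\star\le2e^{-\gamma^2n/4}$.*

*(b) If $(P,Q)=(R_\gamma,R_0)$, then $\mathrm{Reg}_n^\star\ge c/(\gamma n)$.*

*(c) The two instances have the same hindsight values for every $k$, and $\mathrm{Reg}_n(\mathsf{SOAR})\ge c/(\gamma n)$ on both.*

The proof is in Appendix A. Part (b) is the small-mass effect known from the multisecretary problem [Arlotto and Gurvich, 2019].

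Take $\gamma=n^{-1/2}\log^4n$. In (a), SOAR has regret $\tilde\Omega(n^{-1/2})$, while a policy that saves the neutral units has superpolynomially small regret. In (b), every policy has regret $\tilde\Omega(n^{-1/2})$, while hindsight has superpolynomially small regret. No formula in the numbers $U_k^{\mathsf H}(Q)$ can tell these markets apart.

### 3.2 The Tiering Principle

#### 3.2.1 Policy Description

Fix $m=2^J$. Let $\mu$ be the empirical distribution of a fixed list of $N$ supply units, or the common law of $N$ i.i.d. units. A *tier plan of order $m$* is a decomposition into nonnegative measures
$$\mu=\sum_{j=0}^J\nu_j,\qquad|\nu_0|=\frac1m,\qquad|\nu_j|=\frac{2^{j-1}}m\quad(j\ge1).$$
Its *value* is $\sum_jV_{2^j}(\nu_j)$. High tiers are used first, while the market is thick. Low tiers are kept for the end, so they are evaluated against few customers.

Set $b_0=1$ and $b_j=\lceil C_12^j\Lambda_m^2\rceil$ for $j\ge1$, where $C_1$ is a sufficiently large universal constant.

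**Algorithm 1: Tiered SOAR**

1. Place each unit $Y_i$ in tier $j$ with probability $(d\nu_j/d\mu)(Y_i)$, independently across units.
2. When a customer arrives, let $j$ be the highest nonempty tier. Let the *shortlist* $S$ consist of its remaining units.
3. If $|S|<b_j$, add to $S$ a uniformly random set of $b_j$ remaining units of tier $j-1$, or all of them if fewer remain.
4. Simulate $|S|-1$ customers and shuffle them with the real one. Compute an optimal assignment of the shuffled list to $S$, give the real customer the assigned unit, and return to Step 2.

Step 4 is one step of SOAR. Step 3 keeps the shortlist large while a tier runs out. Without it, every tier would pay the cost of a thin market.

#### 3.2.2 Meta Performance Analysis

A plan treats supply as divisible, whereas the policy sees random sets of whole units. Direct concentration bounds on this difference give errors that are polynomial in the sample size, which is too large for us. Our main lemma shows that doubling the number of simulated customers pays for any sufficiently small noise in the supply.

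**Definition 1.** A random signed measure $\nu$ is a *$b$-perturbation* of a probability measure $\alpha$ if
$$\nu=\alpha\pm\sum_i(\xi_i-\mathbb E\xi_i),$$
where the sign is fixed and the $\xi_i$ are finitely many independent random nonnegative measures with $|\xi_i|\le1/b$ and $\sum_i\mathbb E\xi_i\le\alpha$.

**Lemma 1 (Robustness).** *Let $\nu,\nu'$ be independent copies of a $b$-perturbation of $\alpha$, with $b\ge Ck\Lambda_k^2$. Then*
$$\mathbb E\,V_{2k}\Big(\frac{\nu+\nu'}2\Big)\ge V_k(\alpha)-\epsilon-2\,\mathbb E|\nu^-|.$$

**Corollary 1.** *Let $Z=\sum_{i=1}^MI_i\delta_{Y_i}$, where $I_i\in\{0,1\}$ and the pairs $(I_i,Y_i)$ are independent. Suppose that the pairs are identically distributed, or that the $Y_i$ are deterministic. If $|\mathbb EZ|\ge Ck\Lambda_k^2$, then*
$$\mathbb EV_{2k}(Z)\ge V_k(\mathbb EZ)-\epsilon|\mathbb EZ|.$$
*In particular, $U_b^{\mathsf H}(\alpha)\ge V_k(\alpha)-\epsilon$ for every $\alpha$ and every integer $b\ge Ck\Lambda_k^2$.*

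Both are proved in Appendix B.

**Theorem 1 (Meta Performance of Tiered SOAR).** *Let the supply be a fixed list with empirical distribution $\mu$, or i.i.d. from $\mu$. For every tier plan of order $m$ and every $N\ge Cm\Lambda_m^3$,*
$$U_N(\mathsf{Tiered\ SOAR})\ge\sum_{j=0}^JV_{2^j}(\nu_j)-\epsilon.$$

*Proof.* Let $\mathcal T_j$ be the set of units placed in tier $j$. Put
$$Z_j=\sum_{i\in\mathcal T_j}\delta_{Y_i},\qquad\alpha_j=Z_j/|\mathcal T_j|,\qquad h_j=U_{b_j}^{\mathsf H}(\alpha_j),$$
with $h_j=0$ for an empty tier. In (i) and (ii) we condition on the supply features and the tiers.

(i) *Shortlists are uniform within tiers.* Given the past and $S$, the position of the real customer is uniform and independent of the shuffled list. Hence the unit removed is uniform in $S$, and the expected quality is $V_{|S|}$ of the uniform distribution on $S$.

It follows that the law of the shortlists and removals is invariant under permutations within tiers. Given the remaining tier counts, $S$ therefore consists of a uniform $r$-subset of $\mathcal T_j$ and an independent uniform $s$-subset of $\mathcal T_{j-1}$, where $j,r,s$ are determined by the counts.

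Sampling with replacement instead can only lower the expected quality [Hoeffding, 1963]. Indeed, complete the distinct elements of such a sample at random to a subset of the same size. Given that subset, the sample's expected counting measure is the subset's counting measure, so (V1) applies.

(ii) *Overlapping two tiers costs nothing.* Call a period *deficient* if $r<b_j$ and $s<b_j$. In any other period, either $r\ge b_j$ and $s=0$, or $s=b_j$. In the first case the expected quality is at least $U_r^{\mathsf H}(\alpha_j)\ge h_j$.

In the second case we construct a feasible assignment. Match $r+s$ i.i.d. customers optimally to $r+s$ i.i.d. draws from $\alpha_j$, and keep a uniformly random set of $r$ pairs. The kept units are i.i.d. from $\alpha_j$ and independent of the full customer list. The $s$ released customers are i.i.d. from $P$. Match them optimally to $s$ fresh draws from $\alpha_{j-1}$. The expected quality in the period is thus at least
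$$\frac{rU_{r+s}^{\mathsf H}(\alpha_j)+sU_s^{\mathsf H}(\alpha_{j-1})}{r+s}\ge\frac{rh_j+sh_{j-1}}{r+s}.$$

In both cases the bound is the expectation of $h$ at the tier of the unit removed. Every unit is removed exactly once. Summing over periods and removing the conditioning gives
$$N\,U_N(\mathsf{Tiered\ SOAR})\ge\sum_j\mathbb E\big[|\mathcal T_j|h_j\big]-N\,\mathbb P(\text{some period is deficient}).\tag{3}$$

(iii) *Deficient periods are unlikely.* Fix $j\ge1$ and let $\tau_j=\lceil2b_j\log(8mb_j/\epsilon)\rceil=O(2^j\Lambda_m^3)$. We have $\mathbb E|\mathcal T_{j-1}|\ge2^{j-2}N/m$. For $C$ large, Chernoff's bound gives $|\mathcal T_{j-1}|\ge\tau_j+b_j$ except with probability $\epsilon/(8m)$.

While tier $j$ is nonempty, tier $j-1$ is untouched until Step 3 is first invoked for tier $j$. From then on, each remaining unit of tier $j$ is removed with probability at least $1/(2b_j)$ per period. So tier $j$ is exhausted within $\tau_j$ periods, except with probability $b_je^{-\tau_j/(2b_j)}\le\epsilon/(8m)$.

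Outside these two events, no period with highest tier $j$ is deficient. Since $J\le m$, the probability in (3) is at most $\epsilon/4$.

(iv) *Each tier earns its planned value.* Note that $\mathbb EZ_j=N\nu_j$. For $j\ge1$, two applications of Corollary 1 with error $\epsilon/4$ give
$$\mathbb E\big[|\mathcal T_j|h_j\big]\ge\mathbb EV_{2^{j+1}}(Z_j)-\frac\epsilon4N|\nu_j|\ge NV_{2^j}(\nu_j)-\frac\epsilon2N|\nu_j|.$$
For $j=0$, linearity gives $\mathbb E[|\mathcal T_0|h_0]=NV_1(\nu_0)$. Substituting into (3) completes the proof. ∎

## 4 Near Optimality of Tiered SOAR on Every Instance

### 4.1 An Upper Bound for All Policies

We use the following concave version of (2), in which the $\mu_k$ are probability measures:
$$G_m(\mu)=\sup\Big\{\frac1m\sum_{k=1}^mV_k(\mu_k):\frac1m\sum_{k=1}^m\mu_k=\mu\Big\}.$$

**Lemma 2.** *(a) Suppose $\mu=\sum_i\nu_i$ is a finite sum of nonnegative measures, and the positive integers $k_i$ satisfy $k_i\le1+m\sum_{l<i}|\nu_l|$. Then $G_m(\mu)\ge\sum_iV_{k_i}(\nu_i)$. In particular, $G_m(\mu)$ is nondecreasing in $m$.*

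*(b) If $m$ is a power of two, the supremum of the values of tier plans of order $m$ is at least $G_m(\mu)$.*

*Proof.* (a) Lay intervals of lengths $|\nu_i|$ along $[0,1]$ in order, and cut $[0,1]$ into $m$ equal slices. Divide each $\nu_i$ among the slices in proportion to the overlaps, and let $\mu_k/m$ be the total in slice $k$. Piece $i$ meets only slices with $k\ge k_i$, so (V1) and (V2) give the inequality. For monotonicity, apply it to the pieces $\mu_k/n$ of a decomposition of order $n\le m$.

(b) Take $\nu_j=\frac1m\sum_{2^{j-1}<k\le2^j}\mu_k$ and use (V1) and (V2). ∎

An online policy chooses its reserves in response to demand, while $G_m$ chooses them in advance. The next theorem shows that a slightly larger market makes up for this difference.

**Theorem 2.** *Let $Y_1,\dots,Y_n$ have any joint law independent of demand, and let $\mu=\mathbb E[\frac1n\sum_i\delta_{Y_i}]$. For every $m\ge Cn\Lambda_n^2$,*
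$$U_n^\star\le B_n\le G_m(\mu)+\epsilon.$$

The proof is in Appendix C. It records the average supply that a near-optimal two-batch policy saves for a last batch of size $1,2,4,\dots$, and schedules a fraction of each such reserve near the end of the horizon. Lemma 1 shows that the remaining supply can be used at the start.

### 4.2 Performance Guarantee and Characterization

**Theorem 3 (Instance Optimality).** *Let $N\ge Cn\log^5(2n/\epsilon)$. For every $P$ and $\varphi$, under either i.i.d. or replicated supply, Tiered SOAR with a plan computed from the realized supply and samples of $P$ satisfies*
$$U_N(\mathsf{Tiered\ SOAR})\ge U_n^\star-\epsilon.$$
*The running time and the number of samples are polynomial in $N$ and $1/\epsilon$.*

*Proof.* Let $m=O(n\Lambda_n^2)$ be a power of two for which Theorem 2 holds with error $\epsilon/3$. Our assumption on $N$ then allows Theorem 1 with error $\epsilon/3$. Condition on the $N$ supply units, and let $\mu$ be their empirical distribution.

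We first compute a plan. Tier plans form a polytope inside a simplex of dimension at most $D=N(J+1)$. A plan's value is the expectation of $\sum_jW((X_1,\dots,X_{2^j}),\nu_j)$, which lies in $[0,1]$ and is $2$-Lipschitz in the plan for the $\ell_1$ norm. Apply Hoeffding's inequality on a net of size $(C/\epsilon)^D$. With $O(D\epsilon^{-2}\log(1/\epsilon))$ sampled scenarios, the sample average is uniformly accurate to $\epsilon/12$, except with probability $\epsilon/6$.

By the primal form of $W$, maximizing this sample average is a linear program of polynomial size. By Lemma 2(b), its solution has expected value at least $G_m(\mu)-\epsilon/3$. Theorem 1 then shows that Tiered SOAR earns at least $G_m(\mu)-2\epsilon/3$.

Under replicated supply, $\mu$ is also the empirical distribution of the small list, and Theorem 2 finishes the proof.

Under i.i.d. supply, run any policy $\pi$ for the small market on a uniformly random ordered $n$-sublist of the $N$ units. Conditionally, this sublist has mean empirical measure $\mu$. By Theorem 2, the conditional value of $\pi$ is at most $G_m(\mu)+\epsilon/3$. Unconditionally the sublist is i.i.d. from $Q$. Take expectations and then the supremum over $\pi$.

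For the bit complexity, first round $\varphi$ to $O(\log(1/\epsilon))$ bits and reduce $\epsilon$ by a constant factor. ∎

**Theorem 4 (Characterization).** *Under i.i.d. supply, for every $P,Q,\varphi$ and every $N\ge Cn\log^5(2n/\epsilon)$,*
$$\max\{U_n^\star,\,B_n,\,F_n\}\le\min\{U_N^\star,\,B_N,\,F_N\}+\epsilon.$$

*Proof.* Take $m$ as in the previous proof. Theorem 2 gives $U_n^\star\le B_n\le G_m(Q)+\epsilon/3$. By (V3) and Lemma 2(a), $F_n\le G_n(Q)\le G_m(Q)$. Theorem 1 with $\mu=Q$ and Lemma 2(b) give
$$G_m(Q)-\epsilon/3\le U_N^\star\le B_N.$$

It remains to compare $G_m(Q)$ with $F_N$. Given $\mu_1,\dots,\mu_m$ averaging to $Q$, lay the pieces $\mu_k/m$ along $[0,1]$ and cut them into $N$ equal slices $Q_l/N$. Slice $l$ meets only pieces with $k\le k_l:=\lceil lm/N\rceil$. Hence
$$\frac1N\sum_lV_{k_l}(Q_l)\ge\frac1m\sum_kV_k(\mu_k).$$
If $k_l=1$, then $U_l^{\mathsf H}(Q_l)\ge V_1(Q_l)$. Otherwise $l\ge k_lN/(2m)$, and Corollary 1 gives $U_l^{\mathsf H}(Q_l)\ge V_{k_l}(Q_l)-\epsilon/3$. Thus $F_N\ge G_m(Q)-\epsilon/3$. ∎

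### 4.3 Consequences and Limits

The first consequence is a guarantee on regret scaling that needs no regular-scaling assumption.

**Corollary 2.** *Let supply be i.i.d. and fix $A>0$. There are $c_A>0$ and $N_A$, depending only on $A$, such that a polynomial-time Tiered SOAR satisfies*
$$\mathrm{Reg}_N(\mathsf{Tiered\ SOAR})\le\mathrm{Reg}^\star_{\lfloor c_AN/\log^5N\rfloor}+N^{-A}\qquad(N\ge N_A).$$
*For each fixed instance, the capped exponent $\min\{A,-\log\mathrm{Reg}_N/\log N\}$ therefore has the same limit inferior and the same limit superior for Tiered SOAR as for the optimal policy.*

*Proof.* Apply Theorem 3 with $\epsilon=N^{-A}$ and $n=\lfloor c_AN/\log^5N\rfloor$. For the exponents, note that $n$ takes every large integer value, that $\log n/\log N\to1$, and that no policy has regret below $\mathrm{Reg}_N^\star$. ∎

On the instance of Proposition 1(a) with $\gamma=N^{-1/2}\log^4N$, this gives regret $O(N^{-A})$, against $\tilde\Omega(N^{-1/2})$ for SOAR.

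The result also covers the standard Poisson model of edge-weighted matching. There are $s\ge1$ fixed supply units, and customers with i.i.d. features arrive at a known rate $\lambda$ on $[0,1]$. Customers may be rejected and units may remain unused, both for zero reward. Let $\mathrm{OPT}$ be the optimal online expected total reward.

**Corollary 3.** *Let $L\ge C\log^5(2(s+\lambda)/\epsilon)$ be an integer. In the market with $L$ copies of each unit and arrival rate $L\lambda$, a policy running in time polynomial in $s,\lambda,L,1/\epsilon$ earns at least $L\cdot\mathrm{OPT}-\epsilon$.*

Finally, under fixed supply the enlargement cannot be replaced by a moderate factor in regret.

**Proposition 2.** *Consider explicitly given finite instances with a fixed supply list whose fluid (optimal transport) value is $1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy $\pi$ satisfies*
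$$1-U_n(\pi)\le n^{1/20}(1-U_n^\star)+n^{-2}$$
*on all of them.*

These two statements are proved in Appendices D and E.

## 5 Conclusion and Future Research

With i.i.d. demand and bounded quality, a static schedule of supply combined with the SOAR step matches the optimal online policy of a polylogarithmically smaller market, up to an inverse-polynomial error.

Three questions remain. First, we do not know the smallest enlargement an efficient policy needs, and Proposition 2 does not exclude a constant. Second, that proposition uses a fixed supply list, so a multiplicative regret guarantee at equal sizes may still be possible for i.i.d. supply. Third, the proof of Theorem 2 moves reserves between periods. This relies on stationary demand and a known horizon, and removing either assumption appears to need a different argument.

# Appendix

## A Proof of Proposition 1

Call a pair with $xy=-1$ a mismatch. In both instances $\sum|xy|$ does not depend on the matching. So the value per match is $1-\gamma/2$ minus the expected fraction of mismatches. By the law of large numbers $U_\infty=1-\gamma/2$, and regret is that fraction.

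(a) Give each customer a unit of the same sign if possible, and otherwise a neutral unit if possible. A mismatch occurs only if the customers of one sign outnumber the units that are neutral or of that sign. The difference of these counts has mean $-\gamma n/2$. Hoeffding's inequality bounds the probability by $e^{-\gamma^2n/4}$ for each sign.

(b) Suppose $s$ positive units remain with $k$ periods left. Let $D_+$ and $D_0$ count the positive and neutral customers in those periods. At least $|D_+-s|-D_0$ mismatches follow. The binomial variable $D_+$ is independent of $s$, so the expectation is at least $c_0\sqrt k-\gamma k$ for a universal $c_0\in(0,1]$. Taking $k=\lfloor(c_0/2\gamma)^2\rfloor\in[1,n]$ gives $\Omega(1/\gamma)$ mismatches.

(c) Exchanging the two sides preserves hindsight values. By (1), SOAR has the same regret on both instances, and (b) bounds it from below. ∎

## B Proofs of Lemma 1 and Corollary 1

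We use the cut-counting theorem of Karger and Stein [1996]: in a weighted undirected graph on $K$ vertices with minimum cut $c_*>0$, at most $K^{2i}$ cuts have weight at most $ic_*$, for each integer $i\ge1$.

We also use Bernstein's inequality. For a $b$-perturbation and a bounded function $h$, Cauchy–Schwarz gives $\sum_i\mathbb E\,\xi_i(h)^2\le\alpha(h^2)/b$. Hence, for $t>0$,
$$\mathbb P\Big(|(\nu-\alpha)(h)|>\sqrt{2t\,\alpha(h^2)/b}+2t\|h\|_\infty/b\Big)\le2e^{-t}.\tag{B.1}$$

### B.1 Proof of Lemma 1

Let $K=2k$, fix $\mathbf x=(x_1,\dots,x_K)$, and write $\varphi_j=\varphi(x_j,\cdot)$. Let $\eta$ be uniform among the vectors in $\{\pm1\}^K$ with sum zero. Let $u^\eta$ be an optimal division of $\alpha$ among the $k$ customers with $\eta_j=1$, so that $\alpha(u_j^\eta)=(1+\eta_j)/K$. Put
$$u_j=\mathbb E_\eta u_j^\eta,\qquad\bar\varphi=\sum_ju_j\varphi_j.$$
Then $\sum_ju_j=1$ and $\alpha(u_j)=1/K$. The mean of $\alpha(\bar\varphi)$ over i.i.d. $\mathbf x$ is $V_k(\alpha)$. It therefore suffices to prove, for each fixed $\mathbf x$, that
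$$\mathbb E\,W\Big(\mathbf x,\frac{\nu+\nu'}2\Big)\ge\alpha(\bar\varphi)-\epsilon-2\mathbb E|\nu^-|.\tag{B.2}$$

**Step 1: A graph on the customers.** Define
$$\Phi_{jl}^\eta=K\alpha(u_j^\eta u_l)\in[0,1],\qquad w_{jl}=\mathbb E_\eta\Phi_{jl}^\eta=K\alpha(u_ju_l),\qquad a^{jl}=\mathbb E_\eta[\Phi_{jl}^\eta\,\eta]\in\mathbb R^K.$$
The weights $w_{jl}$ are symmetric. Each vector $a^{jl}$ has sum zero and satisfies $\|a^{jl}\|_\infty\le w_{jl}$.

Row $j$ of $\Phi^\eta$ sums to $1+\eta_j$ and every column sums to $1$. So $\langle g,\eta\rangle=\sum_{j,l}\Phi_{jl}^\eta(g_j-g_l)$ for all $g\in\mathbb R^K$. Also, $\mathbb E\eta\eta^\top$ is $K/(K-1)$ times the projection onto vectors of sum zero. Hence every $z$ of sum zero satisfies
$$\langle g,z\rangle=\frac{K-1}K\sum_{j,l}(g_j-g_l)\langle a^{jl},z\rangle.\tag{B.3}$$

Put
$$D_g(y)=\sum_{j,l}u_j(y)u_l(y)|g_j-g_l|,\qquad\text{so that}\qquad K\alpha(D_g)=\sum_{j,l}w_{jl}|g_j-g_l|.$$
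Taking $z$ in (B.3) to be a difference of two coordinate vectors gives
$$\max_jg_j-\min_jg_j\le2K\alpha(D_g).\tag{B.4}$$
For an indicator vector, $K\alpha(D_{\mathbf 1_S})=2\,\mathrm{cut}(S)$, where $\mathrm{cut}(S)=\sum_{j\in S,\,l\notin S}w_{jl}$. So every nontrivial cut has weight at least $1/4$.

**Step 2: The graph can carry the supply noise.** Generate $\eta$ by pairing the coordinates at random and giving each pair opposite random signs. This shows that $\mathbb Ee^{\langle v,\eta\rangle}\le e^{\|v\|_2^2}$ for all $v$.

Fix $j,l$ with $w=w_{jl}>0$, and write $a=a^{jl}$. Jensen's inequality under the probability density $\Phi_{jl}^\eta/w\le1/w$ gives
$$\langle v,a\rangle/w\le\log(1/w)+\|v\|_2^2.$$
Taking $v=a/(2w)$ yields the level-one bound $\|a\|_2^2\le4w^2\log(1/w)$. Let $\bar w_{jl}=\max\{w_{jl},K^{-2}\}$. Since $w^2\log(1/w)$ increases on $(0,1/4]$, we get $\|a^{jl}\|_2^2\le8\bar w_{jl}^2\log K$. This also holds when $w_{jl}=0$.

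Let $z_j=\nu(u_j)-|\nu|/K$. The vector $z$ has sum zero and mean zero. For $h=\sum_ia_i^{jl}u_i$ we have
$$\langle a^{jl},z\rangle=(\nu-\alpha)(h),\qquad\|h\|_\infty\le\bar w_{jl},\qquad\alpha(h^2)\le\|a^{jl}\|_2^2/K.$$
Apply (B.1) with $t=\log(80K^2/\epsilon^2)=O(\Lambda_k)$ and take a union bound. Except with probability $\epsilon^2/40$, all pairs satisfy
$$|\langle a^{jl},z\rangle|\le\bar w_{jl}\Big(\sqrt{\frac{16t\log K}{Kb}}+\frac{2t}b\Big)\le\frac{\bar w_{jl}}{24K},$$
where the last step uses $b\ge Ck\Lambda_k^2$. Now use $\bar w_{jl}\le w_{jl}+K^{-2}$ in (B.3), together with (B.4). On this event,
$$|\langle g,z\rangle|\le\tfrac18\,\alpha(D_g)\qquad\text{for all }g\in\mathbb R^K.\tag{B.5}$$

**Step 3: The noise preserves the graph.** For a nontrivial set $S$, the function $h=D_{\mathbf 1_S}$ takes values in $[0,1/2]$, so $\alpha(h^2)\le\alpha(h)/2$. Applying (B.1) with $t=b\alpha(h)/16$ gives
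$$\mathbb P\big(\nu(h)<\alpha(h)/2\big)\le2\exp\big(-b\,\mathrm{cut}(S)/(8K)\big).$$
Group the cuts by weight into the intervals $[i/4,(i+1)/4)$, $i\ge1$. By cut counting, the total failure probability is at most
$$\sum_{i\ge1}2K^{2i+2}e^{-bi/(32K)}\le\epsilon^2/40.$$
Every $D_g$ is the integral of $D_{\mathbf 1_S}$ over the level sets $S$ of $g$. So, except with this probability,
$$\nu(D_g)\ge\tfrac12\,\alpha(D_g)\qquad\text{for all }g\in\mathbb R^K.\tag{B.6}$$

**Step 4: Re-optimization pays for the noise.** For $f\in[0,1]^K$, let
$$d_j^f=\max_l(\varphi_l-f_l)-(\varphi_j-f_j)\in[0,2],\qquad\Delta_f=\sum_ju_jd_j^f.$$
By the definition of $\psi_f$,
$$\nu(\psi_f)=\nu(\bar\varphi)-\langle f,z\rangle+\nu(\Delta_f).\tag{B.7}$$
For $g=f-f'$ we have $|g_j-g_l|\le d_j^f+d_l^f+d_j^{f'}+d_l^{f'}$. Therefore
$$D_{f-f'}\le2(\Delta_f+\Delta_{f'}).\tag{B.8}$$

Take independent copies $\nu_1,\nu_2,\nu_3$ of $\nu$, and let $z^1$ be the vector $z$ for $\nu_1$. Let $f$ and $f'$ be the lexicographically first minimizers in $W(\mathbf x,\nu_1+\nu_2)$ and $W(\mathbf x,\nu_2+\nu_3)$, respectively. By symmetry,
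$$\Gamma:=\mathbb E\,\nu_1(\Delta_f)=\mathbb E\,\nu_2(\Delta_f)=\mathbb E\,\nu_2(\Delta_{f'}).$$
The vector $f'$ is independent of $z^1$, which has mean zero. Symmetry and (B.7) thus give
$$\mathbb E\,W\Big(\mathbf x,\frac{\nu_1+\nu_2}2\Big)=\mathbb E\,\nu_1(\psi_f)=\alpha(\bar\varphi)-\mathbb E\langle f-f',z^1\rangle+\Gamma.\tag{B.9}$$

Suppose (B.5) holds for $\nu_1$ and (B.6) holds for $\nu_2$. Then (B.8) yields
$$\langle f-f',z^1\rangle\le\tfrac14\nu_2(D_{f-f'})\le\tfrac12\nu_2^+(\Delta_f+\Delta_{f'}).$$
The right side is always nonnegative, and its expectation is at most $\Gamma+2\mathbb E|\nu^-|$.

The complementary event has probability at most $\epsilon^2/20$. On it we use $|\langle f-f',z^1\rangle|\le2\|\nu_1-\alpha\|$ and
$$\mathbb E\|\nu_1-\alpha\|^2\le\mathbb E\Big(1+\sum_i|\xi_i|\Big)^2\le5.$$
By Cauchy–Schwarz, this event contributes at most $\epsilon$. Hence
$$\mathbb E\langle f-f',z^1\rangle\le\Gamma+2\mathbb E|\nu^-|+\epsilon.$$
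The term $\Gamma$ cancels in (B.9), which proves (B.2). ∎

### B.2 Proof of Corollary 1

Let $\alpha=\mathbb EZ/|\mathbb EZ|$. Suppose first that the pairs are identically distributed and $M$ is even. The two halves of the sum, each multiplied by $2/|\mathbb EZ|$, are independent copies of a nonnegative $(|\mathbb EZ|/2)$-perturbation of $\alpha$. Lemma 1 and homogeneity give the claim. If $M$ is odd, $Z$ is the average of its leave-one-out sums multiplied by $M/(M-1)$, and concavity reduces to the even case.

Now let the $Y_i$ be deterministic and put $p_i=\mathbb EI_i$. Take independent Bernoulli variables $I_i',I_i''$ of mean $p_i/2$. A concave function $g$ satisfies $g(s)\le g(0)+s(g(1)-g(0))$ on $\{0,1,2\}$, so $\mathbb Eg(I_i'+I_i'')\le\mathbb Eg(I_i)$. Replacing the $I_i$ one at a time by $I_i'+I_i''$ can therefore only lower $\mathbb EV_{2k}(Z)$. The new sum has two independent, identically distributed halves, and Lemma 1 applies as before.

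The last assertion follows by taking all $I_i=1$ and using (V2) and (V3). ∎

## C Proof of Theorem 2

Let $\delta=\epsilon/2$ and $q=1+\lfloor\log_2n\rfloor$. By (V1),
$$B_n\le B_{n,n}\le V_n(\mu).\tag{C.1}$$

**Step 1: Average reserves.** For each $i=0,\dots,q-1$, take a two-batch policy with last batch of size $2^i$ and value at least $B_n-\delta$. Let $\kappa_i$ be $1/n$ times the expected counting measure of the units left for the last batch, so that $|\kappa_i|=2^i/n$. Let
$$\Pi_i=\frac1n\sum_{t\le n-2^i}\mathrm{Law}(X_t,Y_{\pi_t}).$$
The reserve is independent of the last batch. So (V1) gives
$$B_n-\delta\le\Pi_i(\varphi)+V_{2^i}(\kappa_i).\tag{C.2}$$

The marginals of $\Pi_i$ are $(1-2^i/n)P$ and $\mu-\kappa_i$. Moreover,
$$\mathrm{Law}(X_t,Y_{\pi_t})\le\sum_l\mathrm{Law}(X_t,Y_l)=n\,P\otimes\mu.$$
Put $\Pi=\frac1q\sum_i\Pi_i$ and $\beta=\mu-\frac1q\sum_i\kappa_i$. Then $0\le\beta\le\mu$, and $\Pi$ has marginals $|\beta|P$ and $\beta$. It has a density $\rho\le n$ with respect to $P\otimes\mu$.

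**Step 2: Using the unreserved supply.** Let $b=\lceil C'n\Lambda_n^2\rceil$, with $C'$ a large universal constant. We claim that
$$V_{2n+2b}(\mu+\beta)\ge V_n(\mu)+\Pi(\varphi)-5\delta.\tag{C.3}$$

Draw $X_1,\dots,X_{2n}$ and $X_1',\dots,X_{2b}'$ i.i.d. from $P$. Let $\xi_l(dy)=\rho(X_l',y)\mu(dy)/b$. Then $|\xi_l|=|\beta|/b$ almost surely and $\mathbb E\xi_l=\beta/b$. Hence
$$\nu=\mu+\beta-\sum_{l\le b}\xi_l,\qquad\nu'=\mu+\beta-\sum_{l>b}\xi_l$$
are independent copies of a $b$-perturbation of $\mu$. Their average $\bar\nu$ has mass one, and $\mu+\beta=\bar\nu+\frac12\sum_l\xi_l$.

For $\mu$-almost every $y$, the density of $\nu$ is $1-E(y)$, where $E(y)$ is the centered average of $b$ i.i.d. variables in $[0,n]$ with mean at most one. Bernstein's inequality gives $\mathbb P(E(y)>s)\le e^{-3bs/(8n)}$ for $s\ge1$. Integrating over $s$ and $y$ yields $\mathbb E|\bar\nu^-|\le\mathbb E|\nu^-|\le\delta$.

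Now divide $\mu+\beta$ so that each $X_j$ receives mass $1/(2n)$ and each $X_l'$ receives mass $|\beta|/(2b)$. At prices $(f,f')\in[0,1]^{2n+2b}$, the dual objective of this problem is
$$\frac1{2n}\sum_jf_j+\frac{|\beta|}{2b}\sum_lf_l'+\bar\nu(H)+\frac12\sum_l\xi_l(H),$$
where $H(y)$ is the maximum of quality minus price over all $2n+2b$ customers.

The function $H$ exceeds the maximum over the $X_j$ alone by an amount in $[0,2]$. Also, $H\ge\varphi(X_l',\cdot)-f_l'$ for each $l$. So at all prices the objective is at least
$$W((X_1,\dots,X_{2n}),\bar\nu)-2|\bar\nu^-|+\frac12\sum_l\xi_l(\varphi(X_l',\cdot)).$$
The last term has mean $\Pi(\varphi)$. By Lemma 1 with error $\delta$, the first has mean at least $V_n(\mu)-3\delta$. Property (V2) now gives (C.3).

**Step 3: Assembling the schedule.** Consider the following pieces, in order:
$$\frac{\kappa_0}{3q},\ \dots,\ \frac{\kappa_{q-1}}{3q},\quad\frac\mu3,\quad\frac{\mu+\beta}3.$$
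They sum to $\mu$. Give them the indices $1,2,\dots,2^{q-1}$, $n$ and $2n+2b$, respectively.

The mass preceding $\kappa_i/(3q)$ is $(2^i-1)/(3qn)$. The masses preceding the last two pieces are at least $1/(3q)$ and $1/3$. So Lemma 2(a) applies once $m\ge\max\{3qn,\,6(n+b)\}$, which holds by assumption. With (C.3), and then (C.1) and (C.2), it gives
$$G_m(\mu)\ge\frac13\Big[\frac1q\sum_iV_{2^i}(\kappa_i)+\Pi(\varphi)+2V_n(\mu)-5\delta\Big]\ge B_n-2\delta.\qquad∎$$

## D Proof of Corollary 3

Let $n=s+\lceil2Ls(\lambda+\lambda^2)/\epsilon\rceil$. Divide the horizon of the original market into $n$ equal slots. The demand unit of a slot is its first arrival, or a null customer if the slot is empty. Add $n-s$ blank supply units. Any match involving a null or a blank has quality zero. This defines an instance of our model.

A policy for this instance can imitate any policy for the Poisson market. It generates arrival times within slots and gives blanks to null and rejected customers. The imitation is exact through slot $n-s$ unless some slot has two arrivals, which has probability at most $\lambda^2/n$. Total reward is at most $s$, and the last $s$ slots contain $s\lambda/n$ arrivals in expectation. Hence
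$$nU_n^\star\ge\mathrm{OPT}-s(\lambda^2+\lambda)/n\ge\mathrm{OPT}-\epsilon/(2L).$$

Divide the horizon of the enlarged market into $Ln$ slots. These slots have the same demand law as before. Run the policy of Theorem 3 with replicated supply and error $\epsilon/(2Ln)$, carrying out a match only when both sides are real. It earns at least $L\cdot\mathrm{OPT}-\epsilon$.

Theorem 3 requires $L\ge C\log^5(4Ln^2/\epsilon)$. Since $n$ is polynomial in $L,s,\lambda,1/\epsilon$, this follows from our hypothesis with a large enough constant. ∎

## E Proof of Proposition 2

We reduce from 3-SAT. Representing a variable by a choice between two supply units follows earlier reductions [Papadimitriou et al., 2021, Pollner et al., 2025]. By padding, assume the formula has $s$ variables and $s$ clauses, with $s$ large. Let $R=s^{10}$ and $n=R^{11}$, and call $1-\varphi$ the cost.

There is a supply unit $(\ell,r)$ for each literal $\ell$ and each $r\in\{1,\dots,R\}$. The other $n-2sR$ units are blanks. The demand types are as follows.

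- A *variable type* $(v,r)$ has probability $s/(Rn)$. It costs $0$ at $(v,r)$ and $(\neg v,r)$, and $R^{-7}$ elsewhere.
- For each clause $\ell_1\vee\ell_2\vee\ell_3$ and each triple $(r_1,r_2,r_3)$, a *clause type* has probability $1/(R^7n)$. It costs $0$ at the units $(\ell_i,r_i)$, and $1$ elsewhere.
- A *wildcard* takes the remaining probability and costs $0$ everywhere.

Sending each non-wildcard type to one of its zero-cost units loads every unit by less than $1/n$. So the fluid value is $1$.

*Satisfiable formulas.* Fix a satisfying assignment. Give the first arrival of each variable type its unit with the false literal. Give the first clause customer a zero-cost unit with a true literal. Give everyone else a blank. This is feasible through period $n-2sR$, after which we match arbitrarily.

In expectation, repeated variable types cost at most $sR(s/R)^2R^{-7}$, and clause customers after the first cost at most $(sR^{-4})^2$. The last $2sR$ periods cost at most $4s^3R/n$. The total is at most $3s^3R^{-8}=3s^{-7}R^{-7}$.

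*Unsatisfiable formulas.* With probability at least $1/2$, every variable has an arrival in the first $\lfloor n/2\rfloor$ periods. On this event, either a cost of $R^{-7}$ has already been paid, or every variable has lost a unit of one of its literals. In the latter case, declare one such literal false for each variable. Some clause is violated, so some clause type has no zero-cost unit left. That type arrives later with probability at least $R^{-7}/4$. Every policy therefore has expected total cost at least $R^{-7}/8$.

Since $n^{1/20}=s^{5.5}$, a policy with the stated guarantee has expected total cost $o(R^{-7})$ on satisfiable formulas. Polynomially many simulations of it would distinguish the two cases with high probability. ∎
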